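# On the Cost of Extra Experts in Softmax Gating Mixture of Ridge Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax gating mixtures of experts are usually fitted with more experts than the truth contains. For ridge experts with a strongly independent activation, existing theory predicts that least squares estimates the experts at the rate $n^{-1/4}$, whatever the number $k$ of fitted experts. We ask whether the rate is really independent of $k$, and find that two similar smoothings of the ReLU give opposite answers. For GELU experts, the sharp rate is $n^{-1/4}$ for every $k$ above the true number $k_*$. For softplus experts, it is $n^{-1/4}$ if and only if $k\le 2k_*+1$. For $2k_*+2\le k\le5(k_*-1)$, the sharp softplus rate is $n^{-1/(2\bar r)}$ with $\bar r=\lfloor 4(k-2k_*+3)/3\rfloor$, so one more expert turns $n^{-1/4}$ into $n^{-1/12}$. For larger $k$, the exponent of the rate is of order $1/k$. We also prove that least squares suffers the slowdown at the fixed true model. The cause is a resonance between gate slopes and expert slopes that no independence condition with polynomial multipliers can detect.

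## 1. Introduction

A mixture of experts (MoE) averages several regression functions with input-dependent softmax weights (Jacobs et al., 1991). The true number of experts is rarely known, so one fits more than necessary. It is then important to know how much the extra experts harm the estimation of the true ones.

In Gaussian mixtures and Gaussian MoE models, the harm is governed by differential equations. When the relevant derivatives are linearly independent, over-specified parameters converge at the rate $n^{-1/4}$. When they obey an equation such as the heat equation, the rate worsens with every extra component (Ho & Nguyen, 2016; Ho et al., 2022; Nguyen et al., 2023). Zhang & Zhang (2026) recently found the exact order of cancellation in the latter case.

Nguyen, Ho & Rinaldo (2024), henceforth NHR, brought this approach to least squares regression. They call an activation $\sigma$ *strongly independent* if the functions $\sigma^{(s)}(a_j^\top x+b_j)$, $s\le2$, admit no linear relation whose coefficients are polynomials of degree at most two. Their Theorem 4.2 asserts that such ridge experts, when their slopes are non-zero, converge at the rate $n^{-1/4}$ or faster, up to a logarithm, for every $k$. Later work uses conditions of the same type (Nguyen et al., 2025; Bariletto et al., 2026).

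One obstruction to such statements is known. Multiplying all softmax numerators by $1+e^{v^\top x}$ replicates every expert and leaves the model unchanged, as Zhang & Zhang (2026) point out for Gaussian MoE models. The *gate* parameters are therefore unidentifiable once $k\ge2k_*$. Replication does not move any expert, however, so it leaves the following question open.

> Is the rate for estimating the experts independent of the number of fitted experts?

**Set-up.** As in NHR, we observe i.i.d. pairs with $X_i\sim\mu$ on $\mathbb R^d$ and $Y_i=f_{G_*}(X_i)+\varepsilon_i$, where $\varepsilon_i\sim\mathcal N(0,\nu)$ is independent of $X_i$. For a mixing measure $G=\sum_i\exp(\beta_{0i})\delta_{(\beta_{1i},a_i,b_i)}$, we write

$$f_G(x)=\sum_i\frac{\exp(\beta_{1i}^\top x+\beta_{0i})}{\sum_l\exp(\beta_{1l}^\top x+\beta_{0l})}\,\sigma(a_i^\top x+b_i).\tag{1}$$

The true measure $G_*$ has $k_*$ atoms. Let $\mathcal G_k(\Theta)$ be the set of measures with at most $k$ atoms and parameters in $\Theta$, where $k>k_*$. The least squares estimator (LSE) is

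$$\widehat G_n\in\arg\min_{G\in\mathcal G_k(\Theta)}\sum_{i=1}^n\big(Y_i-f_G(X_i)\big)^2.\tag{2}$$

Our main examples are $\mathrm{softplus}(z)=\log(1+e^z)$ and $\mathrm{GELU}(z)=z\Phi(z)$, where $\Phi$ is the standard normal distribution function.

**Challenges.** Two difficulties arise.

**(C.1) Exponential multipliers.** The fitted copies of an expert need not have the same limiting gate. The derivatives of $\sigma$ in a Taylor expansion are then multiplied by exponentials as well as polynomials. The derivatives of softplus satisfy no linear relation with polynomial coefficients, but

$$(1+e^z)\,\sigma''(z)=\sigma'(z).\tag{3}$$

The gate can supply the factor $1+e^z$ by replicating along the slope of an expert.

**(C.2) The order of cancellation.** Gaussian quadrature gives the extremal configurations for Gaussian mixtures, but it is suboptimal here. With $K$ copies of an expert it leaves an error of order $K$ in their displacement. The best order turns out to be $\lfloor4(K+1)/3\rfloor$, attained by copies that collide in pairs and triples on different scales.

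**Table 1.** Sharp local minimax rates for expert estimation when $k_*\ge3$.

| Activation | $k_*<k\le2k_*+1$ | $k=2k_*+2$ | $k=2k_*+3$ | $k=2k_*+4$ | large $k$ |
|---|---|---|---|---|---|
| GELU | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| softplus | $n^{-1/4}$ | $n^{-1/12}$ | $n^{-1/16}$ | $n^{-1/18}$ | between $n^{-C/k}$ and $n^{-c/k}$ |

**Overall contributions.**

**1. GELU experts.** Theorem 3.1 establishes the sharp rate $n^{-1/4}$ for every $k$, including the range where the gate is unidentifiable.

**2. Resonant activations.** Theorem 4.2 shows that every equation of the type (3) makes the rate deteriorate without bound as $k$ grows. This covers softplus, sigmoid and tanh.

**3. Softplus experts.** Theorem 4.3 gives the exact rate for $k\le5(k_*-1)$ and the order of its exponent for all $k$. Theorem 4.4 shows that the LSE is slow at $G_*$ itself. The expert rate asserted by NHR is therefore false for a strongly independent activation.

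**Practical implications.** With GELU experts, a generous choice of $k$ does not change the exponent of the rate. With softplus experts, passing from $2k_*+1$ to $2k_*+2$ fitted experts raises the sample size needed for accuracy $\epsilon$ from order $\epsilon^{-4}$ to order $\epsilon^{-12}$ when $k_*\geq3$.

**Outline.** Section 2 reduces estimation rates to deterministic exponents. Sections 3 and 4 treat GELU and resonant activations, and Section 5 concludes. Proofs are in the appendices.

**Notations.** For functions, $\|\cdot\|$ is the $L^2(\mu)$ norm. Constants in $\lesssim$ and $\asymp$ may depend on $G_*,k,\Theta,\mu,\nu$ and $\sigma$. We put $\eta_i=(a_i,b_i)$, $\varphi=\Phi'$ and $H_q=\sum_{s\le q}1/s$. A *positive exponential sum* is a finite sum of terms $ce^{\lambda^\top x}$ with $c>0$.

## 2. From Regression Rates to Expert Rates

**Assumptions.** The activation is real-analytic, and the following conditions hold throughout.

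**(A.1)** The distribution $\mu$ has a density and bounded support. The parameter space is $\Theta=[-B_0,B_0]\times[-B,B]^{2d+1}$, where the first factor carries $\beta_0$. We take $B$ large in terms of $(G_*,\sigma)$ and $B_0$ large in terms of $(G_*,\sigma,k)$, so that $\Theta$ contains the parameters used in our lower bounds.

**(A.2)** We have $k_*\ge2$. The slopes $a_j^*$ are non-zero, and none is a rational multiple of another.

**(A.3)** The origin is not in the convex hull of $\eta_1^*,\dots,\eta_{k_*}^*$.

Assumption (A.2) holds for almost all slopes. Assumption (A.3) excludes sign reversals arising from the identity $\sigma(-z)=\sigma(z)-z$, which GELU and softplus share. It holds, for example, if all $b_j^*>0$ or if the $\eta_j^*$ are linearly independent. The true gates are arbitrary.

We need a uniform version of Theorem 2.1 of NHR without the logarithm. It follows from the standard device of normalized differences (Gassiat, 2002; Liu & Shao, 2003).

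**Theorem 2.1.** *For each $\epsilon>0$ there is $C$ such that, for all large $n$,*
$$\sup_{G\in\mathcal G_k(\Theta)}\mathbb P_G\big(\|f_{\widehat G_n}-f_G\|>Cn^{-1/2}\big)\le\epsilon .$$

**Expert loss.** Let $\mathcal D(G,G')$ be the Hausdorff distance between the sets of expert parameters $\{\eta_i\}$ and $\{\eta'_i\}$. It ignores the gates and satisfies the triangle inequality. The Voronoi loss $\mathcal D_2$ of NHR satisfies $\mathcal D_2(G,G_*)\gtrsim\mathcal D(G,G_*)^2$.

**Definition 2.2 (Exponents).** A number $r$ is an *upper exponent* if
$$\|f_G-f_{G_*}\|\gtrsim\mathcal D(G,G_*)^r\quad\text{for all }G\in\mathcal G_k(\Theta).$$
It is a *lower exponent* if for all small $\delta>0$ there is $G_\delta\in\mathcal G_k(\Theta)$ with
$$\mathcal D(G_\delta,G_*)\asymp\delta,\qquad\|f_{G_\delta}-f_{G_*}\|\lesssim\delta^r.$$
It is the *exact exponent* if it is both.

**Proposition 2.3.** *Let $\mathcal N_n=\{G\in\mathcal G_k(\Theta):\|f_G-f_{G_*}\|\le n^{-1/2}\}$. If $r$ is an upper exponent, then $\mathcal D(\widehat G_n,G)=\mathcal O_P(n^{-1/(2r)})$ under $\mathbb P_G$, uniformly over $G\in\mathcal N_n$. If $r$ is a lower exponent, then*
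$$\inf_{\overline G_n}\sup_{G\in\mathcal N_n}\mathbb E_G\,\mathcal D(\overline G_n,G)\gtrsim n^{-1/(2r)},$$
*where the infimum is over all estimators.*

An exact exponent thus gives the local minimax rate, and the LSE attains that rate. Theorem 4.2 of NHR would imply that 2 is an upper exponent for every $k$.

## 3. GELU Experts

**Theorem 3.1.** *For GELU experts, the exact exponent is $2$ for every $k>k_*$. In particular, $\mathcal D(\widehat G_n,G_*)=\mathcal O_P(n^{-1/4})$.*

The proof is in Appendix A.4. We make two remarks.

**(i)** This is the expert rate asserted by NHR. They deduce it from the inequality $\|f_G-f_{G_*}\|\gtrsim\mathcal D_2(G,G_*)$, which replication disproves for $k\ge2k_*$. Our proof does not require the fitted gates to converge to the true ones.

**(ii)** Linear independence alone does not give the result, because GELU satisfies
$$z^2\sigma''=(2-z^2)(z\sigma'-\sigma).$$
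Unlike (3), this equation involves $\sigma$ itself, so exploiting it changes the total gate weight of an expert. For large inputs these changes have the same sign for all experts. This is impossible, since the weights sum to one.

## 4. Resonant Experts

### 4.1 On Resonant Activation

**Definition 4.1 (Resonance).** An activation is *resonant of order $q$* if there are a set $\Lambda$ of $q$ real numbers and coefficients $A_\lambda>0$, $C_\lambda\in\mathbb R$ such that

$$\sum_{\lambda\in\Lambda}e^{\lambda z}\big(A_\lambda\sigma''(z)+C_\lambda\sigma'(z)\big)=0\quad\text{for all }z.\tag{4}$$

**Example.** Softplus is resonant of order two by (3). So is the sigmoid, which satisfies $(1+e^z)\sigma''=(1-e^z)\sigma'$, and hence so is tanh. More generally, $\sigma$ is resonant whenever $\sigma'$ is a product of real powers of positive exponential sums. To see this, clear the denominators in $\sigma''/\sigma'$.

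**Theorem 4.2.** *If $\sigma$ is resonant of order $q$ and $L:=\lfloor k/q\rfloor-k_*+1\ge2$, then $2L$ is a lower exponent.*

The proof, in Appendix A.5, uses Gaussian quadrature in the manner of Wu & Yang (2020). For the sigmoid, the cancellation is even exact once $k\ge2k_*+2$, as noted there. Softplus experts, by contrast, remain identifiable for every $k$ (Proposition B.2), so for them the question is the rate.

### 4.2 On Softplus Activation

Softplus is strongly independent at the true parameters, which is where NHR use the condition. Indeed, restrict $x$ to a generic line and continue analytically. At the infinitely many points where $(a_j^*)^\top x+b_j^*$ is an odd multiple of $\mathrm i\pi$, the $j$-th expert has a logarithmic singularity and its $s$-th derivative has a pole of order $s$. The other experts are regular there. This excludes relations with polynomial coefficients of any degree among derivatives of any order. V. Nguyen et al. (2026) use a similar argument for gated attention.

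Define

$$\bar r=\begin{cases}2,&k_*<k\le2k_*+1,\\[3pt]\big\lfloor\tfrac43(k-2k_*+3)\big\rfloor,&k\ge2k_*+2,\end{cases}\qquad
\bar q=\min\Big\{\frac k{k_*},\;1+\frac{2B}{\min_j\|a_j^*\|_\infty}\Big\}.\tag{5}$$

**Theorem 4.3.** *For softplus experts, the following hold.*

*(a) For every $k>k_*$, the number $\bar r$ is a lower exponent.*

*(b) For $k_*<k\le5(k_*-1)$, it is the exact exponent.*

*(c) For every $k>k_*$, the number $k(1+\log\bar q)$ is an upper exponent.*

The proof is in Appendices A.6 and A.7.

**(i)** Since $2k_*+1\le5(k_*-1)$, the exponent 2 is valid if and only if $k\le2k_*+1$. This threshold differs from the value $2k_*$ at which replication becomes possible.

**(ii)** For fixed $B$, the number $\bar q$ is bounded in $k$. Parts (a) and (c) therefore match up to a constant factor as $k$ grows.

**(iii)** The upper bounds count sign changes, as do those of Kalai et al. (2010) and Zhang & Zhang (2026). Here the count is applied to the jump of the residual across its complex branch cuts, which is a piecewise exponential sum.

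A minimax bound does not exclude that the LSE is fast at the particular point $G_*$. The next theorem does.

**Theorem 4.4.** *For softplus experts and $k\ge2k_*+2$, let $\underline r=\bar r+2-\lfloor k/k_*\rfloor$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\mathbb P_{G_*}\Big(\mathcal D(\widehat G_n,G_*)\ge c\,n^{-1/(2\underline r)}\Big)>0 .$$

The proof is in Appendix A.8. We always have $\underline r\ge5$, and $\underline r$ grows linearly in $k$. For $k<3k_*$ we have $\underline r=\bar r$, so $n^{-1/(2\bar r)}$ is the exact order in probability of the LSE's error at $G_*$.

## 5. Conclusions

Strong independence does not determine the rate of expert estimation. GELU satisfies a differential equation with polynomial coefficients, yet its rate does not depend on $k$. Softplus satisfies no linear equation of that kind, yet its rate deteriorates without bound. A valid criterion must account for the exponential multipliers supplied by the gate, and for their signs.

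**Limitations.**

**(L.1)** For $k>5(k_*-1)$, we determine the softplus exponent only up to a constant factor.

**(L.2)** The results concern a fixed true model, a fixed $k$, a compact parameter space and the global minimizer in (2). We do not track how the constants depend on these.

**Future directions.** For larger $k$, replication with three or more gate slopes may produce more cancellation than our construction, and the exact exponent is open. It would also be useful to know whether SiLU behaves like GELU or like softplus.

## A. Proofs of Main Results

Write $g_i=\exp(\beta_{1i}^\top x+\beta_{0i})$, $Z=\sum_ig_i$ and $z_i=a_i^\top x+b_i$. Their true counterparts are $g_j^*$, $Z_*$ and $z_j^*$, and we set $t_j=\exp(z_j^*)$. Let $\chi_u$ be the oriented indicator defined by $\int\chi_u\phi=\int_0^u\phi$. In one variable, $\mathcal K$ is the field of quotients of exponential polynomials $\sum_\lambda p_\lambda(x)e^{\lambda x}$ with real coefficients and exponents.

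We use two classical facts repeatedly.

*Curve selection* (Łojasiewicz, 1965). Suppose a point lies in the closure of a set defined by a finite Boolean combination of analytic inequalities. Then an analytic arc passes through that point at $\tau=0$ and lies in the set for all small $\tau>0$. This applies to our problem because $\|f_G-f_{G'}\|^2$ is analytic in the parameters and $\mathcal D^2$ is built from polynomials by finitely many maxima and minima.

*Descartes' bound.* A non-zero real exponential sum with at most $s$ terms has at most $s-1$ real zeros, counted with multiplicity.

### A.1 Proof of Theorem 2.1

Let $\mathcal X$ be a compact box containing the support of $\mu$. Let $\mathcal H$ consist of the functions $(f_G-f_{G'})/\|f_G-f_{G'}\|$ on $\mathcal X$, for $G,G'\in\mathcal G_k(\Theta)$ with $f_G\ne f_{G'}$.

The class $\mathcal H$ is uniformly bounded. Otherwise curve selection gives an arc $(G,G',x,u)(\tau)$ with $u(0)=0$ and
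$$\|f_G-f_{G'}\|^2<u^2\big(f_G(x)-f_{G'}(x)\big)^2\quad\text{for }\tau>0.$$
Along the arc, $f_G-f_{G'}=\tau^N(h+O(\tau))$ uniformly on $\mathcal X$, with $h$ analytic and non-zero. Since $\mu$ has a density, $\|h\|>0$, which contradicts the inequality.

The family $\{c(f_G-f_{G'}):c\in\mathbb R\}$ is definable in the o-minimal structure of restricted analytic functions (van den Dries, 1986). It is therefore a VC-subgraph class (Laskowski, 1992). Bounded VC-subgraph classes have polynomial uniform covering numbers, so the maximal inequality (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives
$$W_n:=\sup_{h\in\mathcal H}\Big|n^{-1/2}\sum_i\varepsilon_ih(X_i)\Big|=\mathcal O_P(1),\qquad\sup_{h\in\mathcal H}\Big|n^{-1}\sum_ih(X_i)^2-1\Big|=o_P(1).$$
Neither quantity depends on the true $G$.

With $F=f_{\widehat G_n}-f_G$, definition (2) gives $\sum_iF(X_i)^2\le2\sum_i\varepsilon_iF(X_i)$. Hence $\|F\|\le4W_nn^{-1/2}$ whenever the second supremum is at most $1/2$. ∎

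### A.2 Proof of Proposition 2.3

For $G\in\mathcal N_n$, both $\|f_G-f_{G_*}\|$ and $\|f_{\widehat G_n}-f_{G_*}\|$ are uniformly $\mathcal O_P(n^{-1/2})$ by Theorem 2.1. The first claim follows from $\mathcal D(\widehat G_n,G)\le\mathcal D(\widehat G_n,G_*)+\mathcal D(G,G_*)$.

For the second, take $\delta=cn^{-1/(2r)}$ with $c$ so small that $G_\delta\in\mathcal N_n$. The Kullback–Leibler divergence between the samples under $G_\delta$ and $G_*$ is at most $1/(2\nu)$. Le Cam's two-point bound gives a risk of order at least $\delta$. ∎

### A.3 Reduction to Analytic Arcs

Let $G(\tau)$ be an analytic arc of parameters with $f_{G(0)}=f_{G_*}$, for GELU or softplus experts. A superscript $[s]$ denotes the coefficient of $\tau^s$.

By Proposition B.2, the atoms split into cells $\mathcal A_j=\{i:\eta_i(0)=\eta_j^*\}$. Moreover, $\sum_{i\in\mathcal A_j}g_i(0)=Q_0g_j^*$ for one positive exponential sum $Q_0$. If $Q_0$ has $q$ terms, every cell has exactly $q$ distinct limiting gate slopes. Thus

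$$q\le k/k_*,\qquad|\mathcal A_j|\le k-q(k_*-1).\tag{6}$$

For $i\in\mathcal A_j$, put $\Delta_i=z_i-z_j^*$. Let $\ell\in\{1,2,\dots,\infty\}$ be the smallest order in $\tau$ of any $\Delta_i$, so that $\mathcal D(G(\tau),G_*)\asymp\tau^\ell$. Define
$$E_j=Z_*\sum_{i\in\mathcal A_j}g_i-Zg_j^*,\qquad R_j=\sum_{i\in\mathcal A_j}g_i\big[\sigma(z_j^*+\Delta_i)-\sigma(z_j^*)\big].$$
Direct substitution gives

$$ZZ_*(f_G-f_{G_*})=\sum_jE_j\,\sigma(z_j^*)+Z_*\sum_jR_j,\qquad\sum_jE_j=0.\tag{7}$$

Suppose an integer $r$ is not an upper exponent. Apply curve selection to the set $\{(G,u):\|f_G-f_{G_*}\|^2<u^2\mathcal D(G,G_*)^{2r}\}$ at a limit point with $u=0$. This gives an arc as above with $\ell<\infty$ and

$$f_{G(\tau)}-f_{G_*}=O(\tau^{\ell r+1}).\tag{8}$$

The Taylor coefficients are analytic in $x$, so those that vanish $\mu$-almost everywhere vanish on all of $\mathbb R^d$.

Finally, we restrict $x$ to a line $\mathbb Rv$. We choose $v$ so that $\gamma\mapsto\gamma^\top v$ is injective on the rational span of all true slopes and all Taylor coefficients of the fitted slopes. This is possible because that span is countable. The restriction preserves (A.2), the order $\ell$, and all rational relations and non-relations among slopes. Along an arc we may therefore take $d=1$.

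### A.4 Proof of Theorem 3.1

Splitting the first true atom into two halves with biases $b_1^*\pm\delta$ shows that 2 is a lower exponent, for any activation.

Suppose 2 is not an upper exponent, and take an arc satisfying (8) with $r=2$. Let $S_{0j},S_{1j},S_{2j}$ be the coefficients of $\tau^{2\ell}$ in $E_j$, $\sum_{\mathcal A_j}g_i\Delta_i$ and $\sum_{\mathcal A_j}g_i\Delta_i^2$, respectively. They are exponential polynomials, and $\sum_jS_{0j}=0$. The functions
$$S_{2j}=\sum_{i\in\mathcal A_j}g_i(0)\big(\Delta_i^{[\ell]}\big)^2$$
are non-negative and not all identically zero.

We have $\sigma'=\Phi+z\varphi$ and $\sigma''=(2-z^2)\varphi$. Since $\Delta_i^3=O(\tau^{3\ell})$, the coefficient of $\tau^{2\ell}$ in (7) reads
$$\sum_j\big(z_j^*S_{0j}+Z_*S_{1j}\big)\Phi(z_j^*)+Z_*\sum_j\Big(z_j^*S_{1j}+\tfrac12\big(2-(z_j^*)^2\big)S_{2j}\Big)\varphi(z_j^*)=0.$$
The numbers $(a_j^*)^2$ are distinct by (A.2). Lemma B.1(b) therefore shows that the coefficient of each $\Phi(z_j^*)$ vanishes, and then that of each $\varphi(z_j^*)$. Eliminating $S_{1j}$ gives
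$$S_{0j}=-\tfrac12Z_*\big(1-2/(z_j^*)^2\big)S_{2j}.$$
Summing over $j$ yields $\sum_j(1-2/(z_j^*)^2)S_{2j}=0$. For large $x$, every factor $1-2/(z_j^*)^2$ is positive. Hence every $S_{2j}$ vanishes for large $x$, and so identically. This is a contradiction. ∎

### A.5 Proof of Theorem 4.2

**Step 1: From one expert to the mixture.** Take $K$ triples $(w_i,\lambda_i,u_i)$ with $w_i>0$ and with $q$ distinct values of $\lambda_i$. Put
$$Q(z)=\sum_iw_ie^{\lambda_iz},\qquad F(z)=\sum_iw_ie^{\lambda_iz}\big[\sigma(z+u_i)-\sigma(z)\big].$$
Let $G$ have $K$ atoms with gate numerators $w_ie^{\lambda_iz_1^*}g_1^*$ and experts $\sigma(z_1^*+u_i)$. For each $j\ge2$, add $q$ atoms with expert $\sigma(z_j^*)$ whose gate numerators are the terms of $Q(z_1^*)g_j^*$. Then $G$ has $K+q(k_*-1)$ atoms, $Z=Q(z_1^*)Z_*$, and

$$f_G-f_{G_*}=\frac{g_1^*\,F(z_1^*)}{Z_*\,Q(z_1^*)}.\tag{9}$$

**Step 2: Quadrature.** Fix $z$, and let $W(u)=\sigma(z+u)-\sigma(z)$ and $\phi_\lambda(u)=(\delta-|u|)^2e^{\lambda u}$. Evaluate (4) at $z+u$, multiply by $(\delta-|u|)^2$, and integrate by parts over $[-\delta,\delta]$. No boundary terms appear, because $\phi_\lambda$ and $\phi'_\lambda$ vanish at $\pm\delta$, $\phi_\lambda$ is continuous, and $W(0)=0$. We obtain
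$$\sum_{\lambda\in\Lambda}e^{\lambda z}\int_{-1}^1W(\delta v)\rho_\lambda(v)\,dv=0,$$
where
$$\rho_\lambda(v)=(A_\lambda\phi_\lambda''-C_\lambda\phi_\lambda')(\delta v)=2A_\lambda+O(\delta)>0.$$

Replace each integral by the $L$-point Gaussian quadrature rule for the weight $\rho_\lambda$. The rule is exact through degree $2L-1$, so the error is $O(\delta^{2L})$ uniformly for bounded $z$. As $\delta\to0$, its nodes tend to the Gauss–Legendre nodes and its weights to positive limits.

This gives $K=qL$ triples with $F=O(\delta^{2L})$. Since $L\ge2$, we have $\max_i|u_i|\asymp\delta$. Step 1 uses $q(L+k_*-1)\le k$ atoms. ∎

For the sigmoid, $(1+ce^z)\sigma(z+\log c)=ce^z$. The four triples $(1,0,\log c)$ and $(c,1,\log c)$ with $c=1\pm\delta$ therefore give $F=0$.

### A.6 Proof of Theorem 4.3(a)

The case $\bar r=2$ was covered at the start of Appendix A.4. Otherwise, put $K=k-2k_*+2\ge4$ and $L=\lfloor(K-2)/3\rfloor$, so that $\bar r=K+L+2$.

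**Step 1: A moment problem.** Let $P_0,P_1$ be positive measures on $\mathbb R$ with at most $K$ atoms in total. To an atom of $P_\lambda$ with mass $w$ at $v$, associate the triple $(w,\lambda,\log(1+\delta v))$. The measure in (9) then has at most $k$ atoms. With $t=e^z$ and $\varsigma=t/(1+t)$,
$$F=\int\log(1+\delta v\varsigma)\,dP_0+t\int\log(1+\delta v\varsigma)\,dP_1.$$
For polynomials $\phi$ with $\phi(0)=0$, define
$$\Psi_\delta(\phi)=\frac1\delta\int\phi\,d(P_1-P_0)-\int\Big(v\phi(v)-\int_0^v\phi\Big)dP_0(v).$$
Expanding the logarithms gives

$$\frac F{1+t}=\delta\varsigma\int v\,dP_0+\sum_{p\ge1}\frac{(-1)^{p-1}}p(\delta\varsigma)^{p+1}\Psi_\delta(v^p).\tag{10}$$

We will solve the equations

$$\int v\,dP_0=0,\qquad\Psi_\delta(v^p)=0\quad(1\le p\le K+L).\tag{11}$$

**Step 2: The configuration.** Assume $K\ge5$, so that $L\ge1$. Take nodes $V_0=-U<0$ and $V_l=\Gamma^{l-1}$ for $1\le l\le L$, with $\Gamma\ge2$ to be chosen. Give them multiplicities $\epsilon_l=3$ for $0<l<L$, and choose $\epsilon_0,\epsilon_L\in\{2,3\}$ so that $1+\sum_l\epsilon_l=K$. This is possible because $3L+2\le K\le3L+4$.

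Given masses $p_0=1$ and $p_1,\dots,p_L>0$, and real parameters $\alpha,\alpha_l,\alpha_l',\alpha_l''$, define the measures as follows.

- For each $l$, give $P_0$ the mass $p_l$ at $V_l$, and give $P_1$ the mass $p_l+\delta\alpha_l$ at $V_l+\delta\alpha_l'/p_l$.
- If $\epsilon_l=3$, split one of these two atoms into halves displaced by $\pm(2\delta|\alpha_l''|/p_l)^{1/2}$. Split the atom of $P_1$ if $\alpha_l''\ge0$, and that of $P_0$ otherwise. If $\epsilon_l=2$, set $\alpha_l''=0$.
- Give $P_1$ a further unit mass at $\delta\alpha$.

There are at most $K$ atoms, and exactly $K$ free $\alpha$-parameters.

Let $\rho=\sum_lp_l\chi_{V_l}$. It equals $-\rho_0=-1$ on $J_0=(-U,0)$. It equals $\rho_l=p_l+\dots+p_L$ on $J_l$, where $J_1=(0,1)$ and $J_l=(V_{l-1},V_l)$ for $l\ge2$. Splitting preserves means, so $\int v\,dP_0=\int\rho$.

The quantity $\Psi_\delta(\phi)$ is continuous in all parameters. By Taylor expansion, it equals $\Psi_0(\phi)+O(\delta)$ uniformly on compact parameter sets, where
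$$\Psi_0(\phi)=\alpha\phi'(0)+\sum_l\Big[(\alpha_l-p_lV_l)\phi(V_l)+\alpha_l'\phi'(V_l)+\alpha_l''\phi''(V_l)\Big]+\int\rho\phi .$$

**Step 3: The limiting equations.** For fixed $U$, consider the affine map from the $\alpha$-parameters and $(\rho_1,\dots,\rho_L)$ to $\xi=(\Psi_0(v^p))_{1\le p\le K+L}$. We claim that it is invertible. Put
$$\omega(v)=v^2\prod_l(v-V_l)^{\epsilon_l},$$
which has degree $K+1$. Use the basis $v,\dots,v^K,\ \omega,\ v\omega,\dots,v^{L-1}\omega$.

On the first $K$ basis elements, the $\alpha$-parameters act invertibly, by Hermite interpolation. On the others, $\Psi_0(v^s\omega)=\int\rho\,\omega v^s$ involves only the $\rho_l$. Every maximal minor of the $L\times(L+1)$ matrix $\big(\int_{J_l}|\omega|v^s\big)_{s,l}$ is an integral of positive Vandermonde determinants, and so is positive. This proves the claim.

Now take the solution with $\xi=0$. The polynomial $\omega$ keeps its sign at $0$ and changes sign at $V_1,\dots,V_{L-1}$. Up to an overall sign, $\rho\omega$ is therefore $(-1)^l\rho_l|\omega|$ on $J_l$. Cramer's rule and the positivity of the minors show that all $\rho_l>0$.

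To compare these heights, fix $0\le l<L$. Choose a non-zero polynomial $\phi$ of degree less than $L$ with $\int_{J_s}\omega\phi=0$ for the $L-1$ indices $s\ne l,l+1$. It has a zero in each of those intervals, and hence none in $J_l$ or $J_{l+1}$. With $\Pi=\omega\phi$, the equation $\int\rho\Pi=0$ gives

$$\frac{\rho_{l+1}|J_{l+1}|}{\rho_l|J_l|}=\frac{\operatorname{avg}_{J_l}|\Pi|}{\operatorname{avg}_{J_{l+1}}|\Pi|}.\tag{12}$$

The polynomial $\Pi$ vanishes at $0$ and has degree at most $K+L$. Each $J_s$ lies between $0$ and $V_s$ and contains the outer half of that interval. Rescaling and equivalence of norms therefore give a constant $C=C(K)$ such that
$$|\Pi(v)|\le C\,|v/V_s|\operatorname{avg}_{J_s}|\Pi|\qquad\text{for }|v|\le|V_s|.$$

Fix $\Gamma\ge\max(2,2C)$. For $l\ge1$, the ratio (12) is then at most $1/2$. Thus $\rho_1>\dots>\rho_L>0$, so all $p_l$ are positive, and
$$\rho_1\le\sum_{l\ge1}\rho_l|J_l|\le2\rho_1.$$
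For $l=0$, the ratio (12) is $\rho_1/U$. It is at most $CU$ when $U\le1$ and at least $U/C$ when $U\ge1$. Hence $\int\rho=-U+\sum_{l\ge1}\rho_l|J_l|$ is negative at some small $U_-$ and positive at some large $U_+$.

**Step 4: The exact equations.** Use $(U,\xi)\in[U_-,U_+]\times[-\epsilon,\epsilon]^{K+L}$ as coordinates. Choose $\epsilon$ so small that the $p_l$ stay positive and $\int\rho$ keeps its signs on the faces $U=U_\pm$. The left sides of (11) form the continuous map
$$(U,\xi)\longmapsto\Big(\int\rho,\ \xi+O(\delta)\Big).$$
For small $\delta$, each component has opposite signs on the corresponding pair of opposite faces. By the Poincaré–Miranda theorem the map has a zero, which solves (11).

The polynomial $\phi_*=v\,\omega\prod_{0<l<L}(v-V_l)$ is monic of degree $\bar r-1$, and $\rho\phi_*$ has constant sign. By (11),
$$\Psi_\delta(v^{\bar r-1})=\Psi_\delta(\phi_*)=\int\rho\phi_*+O(\delta),$$
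which is bounded away from zero. The construction also gives $|\Psi_\delta(v^p)|\le C^p$ for all $p$, with $C$ independent of $\delta$. Hence (10) becomes

$$F=\gamma_\delta\,\delta^{\bar r}\frac{t^{\bar r}}{(1+t)^{\bar r-1}}+O(\delta^{\bar r+1}),\qquad|\gamma_\delta|\asymp1,\tag{13}$$

uniformly for bounded $z$.

For $K=4$, take the nodes $\pm1$ with unit masses and multiplicities two, and omit the atom near the origin. Then $\int\rho=0$ automatically. Hermite interpolation and Step 4 apply to the four $\alpha$-parameters, with $\phi_*=v(v^2-1)^2$, and again give (13).

In all cases, the masses stay in a compact subset of $(0,\infty)$ and the largest bias shift is of order $\delta$. By (9) and (13), the resulting measures $G_\delta$ show that $\bar r$ is a lower exponent. ∎

### A.7 Proof of Theorem 4.3(b) and (c)

Consider an arc as in Appendix A.3 along which
$$f_{G(\tau)}-f_{G_*}=\tau^Nh+O(\tau^{N+1}),\qquad N\ge1,\quad h\in\mathcal K.$$
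We need $h=0$ here, and $h\ne0$ in Appendix A.8. The Taylor coefficients of $E_j$ and $R_j$ lie in $\mathcal K$. Lemma B.1(a), applied to each coefficient of (7), gives

$$\sum_jR_j^{[s]}=0\quad(s<N),\qquad\sum_jR_j^{[N]}=Q_0Z_*h.\tag{14}$$

**Step 1: Separating the resonant classes.** Split each cell $\mathcal A_j$ into *classes* $\mathcal C$ according to the limiting gate slope modulo $a_j^*\mathbb Z$. For $i\in\mathcal C$, write $\beta_{1i}(0)=\beta_{\mathcal C}+\kappa_ia_j^*$, where the $\kappa_i$ are integers with minimum zero. Then
$$g_i=w_i(\tau,x)\,e^{\beta_{\mathcal C}x}\,t_j^{\kappa_i},$$
where $w_i(0,x)$ is a positive constant and the Taylor coefficients of $w_i$ are polynomials in $x$. Consequently,
$$R_j=\sum_{\mathcal C\subset\mathcal A_j}e^{\beta_{\mathcal C}x}R_{\mathcal C}(\tau,x,t_j),\qquad R_{\mathcal C}(\tau,x,T)=\sum_{i\in\mathcal C}w_iT^{\kappa_i}\log\frac{1+Te^{\Delta_i}}{1+T}.$$
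Each $R_{\mathcal C}^{[s]}$ is a polynomial in $x$, $T$ and $(1+T)^{-1}$.

**Lemma A.1.** *Fix $j$ and $s$. The largest pole order at $T=-1$ among the $R_{\mathcal C}^{[s]}$, $\mathcal C\subset\mathcal A_j$, equals the largest pole order of $\sum_lR_l^{[s]}$ at the complex points where $t_j=-1$.*

*Proof.* By (A.2), the terms with $l\ne j$ are regular at these points. Let $p$ be the first of the two orders. The second is clearly at most $p$, so assume $p\ge1$.

The points in question are $x_m=x_0+2\pi\mathrm im/a_j^*$, $m\in\mathbb Z$. At $x_m$, the function $(1+t_j)^pR_j^{[s]}$ takes the value $\sum_{\mathcal C}e^{\beta_{\mathcal C}x_m}P_{\mathcal C}(x_m)$, for polynomials $P_{\mathcal C}$ that are not all zero. The numbers $\exp(2\pi\mathrm i\beta_{\mathcal C}/a_j^*)$ are distinct. Sequences $m^e\zeta^m$ with distinct pairs $(e,\zeta)$ are linearly independent, so this value is non-zero for some $m$. ∎

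**Step 2: Poles as real moments.** Fix a class $\mathcal C$ and a real $x$. Put $y_i=-\Delta_i(\tau,x)$ and
$$\psi(y)=\sum_{i\in\mathcal C}(-1)^{\kappa_i}w_ie^{\kappa_iy}\chi_{y_i}(y),\qquad M_p(\tau)=\int y^p\psi(y)\,dy.$$
For $T=-e^y$ with complex $|y|=1$ and small $\tau$,
$$\log\frac{1+Te^{\Delta_i}}{1+T}=-\int_0^{y_i}\frac{du}{1-e^{u-y}}.$$
As a function of $y$, the integrand has a single pole in the unit disc, at $y=u$, with residue one. Therefore

$$M_p(\tau)=-\frac1{2\pi\mathrm i}\oint_{|y|=1}y^pR_{\mathcal C}(\tau,x,-e^y)\,dy.\tag{15}$$

If $R_{\mathcal C}^{[s]}(x,\cdot)$ has no pole at $-1$, then $M_p^{[s]}=0$ for all $p$. If it has a pole of order exactly $p+1$, then $M_p^{[s]}\ne0$.

**Step 3: Counting sign changes.**

**Lemma A.2.** *Let $\psi$ be formed from $K$ atoms with $q'$ distinct values of $\kappa_i$. Suppose $\max_i|y_i|\asymp\tau^\ell$ with $\ell<\infty$, and $M_p=O(\tau^{N+1})$ for every $p$. Then $N+1\le\ell r'$, where one may take*

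1. *$r'=\lfloor KH_{q'}\rfloor+q'-1$ in all cases;*
2. *$r'=2$ if all $\kappa_i$ have the same parity;*
3. *$r'=\lfloor4(K+1)/3\rfloor$ if $q'=2$.*

*Proof.* By analyticity, the signs and ordering of the $y_i$ are constant for small $\tau>0$. Label the positive ones $y_1\ge\dots\ge y_{K_+}$, and put $y_{K_++1}=0$. On the $l$-th *piece* $(y_{l+1},y_l)$, which may be empty, $\psi$ equals
$$\psi_l(y)=\sum_{i\le l}(-1)^{\kappa_i}w_ie^{\kappa_iy}.$$
The $K_-$ pieces on the negative side are numbered from the outside in the same way and carry an overall minus sign.

Let $\psi_l^0$ be the limit of $\psi_l$ as $\tau\to0$, and let $m_l$ be its order of vanishing at $y=0$. Set $\psi_0^0=0$ and $m_0=\infty$. Terms with equal $\kappa_i$ have equal signs, so $\psi_{l'}^0-\psi_l^0$ is non-zero for $l<l'$. Descartes' bound gives

$$m_l\le q'-1\quad(l\ge1),\qquad\min(m_l,m_{l'})<l'-l\quad(0\le l<l').\tag{16}$$

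For small $\tau$, the derivative $\psi_l^{(m_l)}$ is bounded away from zero on a fixed neighbourhood of the origin. So $\psi_l$ has at most $m_l$ zeros there.

Let $b$ be the number of maximal runs of constant sign of $\psi$. Let $\Pi$ be the monic polynomial of degree $b-1$ that vanishes at the sign changes. Its coefficients are bounded, so
$$\int|\psi\Pi|=\Big|\int\psi\Pi\Big|=O(\tau^{N+1}).$$

For a bound in the other direction, note that if $|P^{(m)}|\gtrsim1$ on an interval $J$, then $|P|\gtrsim|J|^m$ outside a subset of measure $|J|/4$. Indeed, any set of that measure contains $m+1$ points with spacings $\gtrsim|J|$, and the divided difference of $P$ at these points is $\gtrsim1$ in absolute value.

Some piece, say the $l$-th on one side, has length $\gtrsim\tau^\ell$. Applying this observation to $\psi_l$ and $\Pi$ on that piece gives $\int|\psi\Pi|\gtrsim\tau^{\ell(b+m_l)}$. It remains to show that $b+m_l\le r'$.

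*Case 1.* By (16), at most $K_+/s$ indices $l\in[1,K_+]$ have $m_l\ge s-1$. Summing over $s\le q'$ gives $\sum_l(m_l+1)\le K_+H_{q'}$. The same holds on the negative side, so $b\le KH_{q'}$. Also $m_l\le q'-1$.

*Case 2.* All $m_l$ are zero, and $\psi$ has one sign on each half-line. So $b\le2$.

*Case 3.* By Case 2, we may assume $\kappa_i\in\{0,\kappa\}$ with $\kappa$ odd and positive. Then $\psi_l=A-A'e^{\kappa y}$ with $A,A'\ge0$. On either half-line, moving towards the origin, the sign inside a piece can change only from negative to positive.

Call a piece *crossing* if this happens. A crossing piece has $m_l=1$. By (16), the first crossing index is at least two, and consecutive crossing indices differ by at least two. We count the runs on the positive side from the outside in.

- Up to and including the first crossing piece $l$, there are at most $l+1\le(4l+1)/3$ runs.
- If the next crossing piece comes $s$ indices later, at most $s+1$ runs are added. The number added is even, since both crossing pieces end positive. It is therefore at most $4s/3$, both for $s=2$ and for $s\ge3$.
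- Each piece after the last crossing piece, or every piece if none is crossing, adds at most one run.

The number $b_+$ of runs on this side thus satisfies $3b_+\le4K_++1$, with equality only if the innermost run is positive. Likewise $3b_-\le4K_-+1$. If equality holds on both sides, the two innermost runs merge. In every case $3b\le4K+1$, and so $b+1\le\lfloor4(K+1)/3\rfloor$. ∎

**Step 4: Conclusion.** Suppose an integer $r$ is not an upper exponent. Take an arc satisfying (8), and put $N=\ell r$ and $h=0$. By (14) and Lemma A.1, no $R_{\mathcal C}^{[s]}$ with $s\le N$ has a pole. By (15), all moments are $O(\tau^{N+1})$.

Choose a class $\mathcal C\subset\mathcal A_j$ and a real $x$ with $\max_{i\in\mathcal C}|y_i|\asymp\tau^\ell$. Lemma A.2 gives $r<r'$. The limiting gate slopes in $\mathcal C$ lie in $[-B,B]^d$ and differ by integer multiples of $a_j^*$. Together with (6), this shows that
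$$q'\le\bar q,\qquad K\le k-q'u,\qquad\text{where }u=k_*-1\ge1.$$

*Part (c).* Case 1 gives $r'\le kH_{q'}\le k(1+\log\bar q)$. This contradicts $r<r'$ for $r=\lfloor k(1+\log\bar q)\rfloor$.

*Part (b), for $2k_*+2\le k\le5u$.* Here $u\ge2$ and $q'\le4$. For $q'\le2$, Cases 2 and 3 give $r'\le\bar r$. For $q'=3$ and $q'=4$, Case 1 gives, respectively,
$$r'\le\tfrac{11}6(k-3u)+2,\qquad r'\le\tfrac{25}{12}(k-4u)+3.$$
These bounds are at most $\frac43(k-2u+1)$ when $3k\le17u-4$ and $9k\le68u-20$, respectively. Both conditions follow from $k\le5u$ and $u\ge2$. Since $r'$ is an integer, $r'\le\bar r$, which is a contradiction for $r=\bar r$.

*Part (b), for $k\le2k_*+1$.* Take $r=2$. By (6), $q\le2$. Case 2 gives a contradiction unless $\mathcal C$ is the whole cell $\mathcal A_j$, with $\kappa_i\in\{0,\kappa\}$ and $K\le3$.

In that event, the two limiting gate slopes in every other cell differ by $\kappa a_j^*$. By (A.2) they lie in different classes, so all $\kappa_i$ vanish in each such class $\mathcal C'$. Then $R_{\mathcal C'}^{[s]}$ is a polynomial in $T/(1+T)$ without constant term. Having no pole for $s\le N$, it is zero.

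Equation (14) now gives $R_{\mathcal C}^{[s]}=0$ for $s\le N$, because $x$ and $t_j$ are algebraically independent. Divide by $T$ and let $T\to0$, or divide by $T^\kappa$ and let $T\to\infty$. This yields
$$\sum_{\kappa_i=0}w_i(e^{\Delta_i}-1)=O(\tau^{N+1}),\qquad\sum_{\kappa_i=\kappa}w_i\Delta_i=O(\tau^{N+1}).$$
As $K\le3$, one of these sums has a single term, and that atom has $y_i=O(\tau^{N+1})$. Deleting it from $\psi$ preserves the hypotheses of Lemma A.2 and leaves a single value of $\kappa_i$. Case 2 gives $2\ell+1\le2\ell$, a contradiction. ∎

### A.8 Proof of Theorem 4.4

Let $G_\delta$ be the measures constructed in Appendix A.6.

**Step 1: Separation.** We claim that there is $c_0>0$ such that, for all small $\delta$ and all $G\in\mathcal G_k(\Theta)$,

$$\|f_G-f_{G_\delta}\|+\mathcal D(G,G_*)^{\underline r}\ge c_0\delta^{\bar r}.\tag{17}$$

Suppose not, and take a sequence with $\delta\to0$ along which the left side is $o(\delta^{\bar r})$. By (9) and (13), along a subsequence, $(f_{G_\delta}-f_{G_*})/\delta^{\bar r}$ converges to
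$$h=\frac{\gamma\,g_1^*\,t_1^{\bar r}}{Z_*(W_0+W_1t_1)(1+t_1)^{\bar r-1}},\qquad\gamma\ne0,\quad W_0,W_1>0.$$
Apply curve selection to
$$\big\{(G,\epsilon,u):\ \epsilon>0,\ \|f_G-f_{G_*}-\epsilon h\|^2+\mathcal D(G,G_*)^{2\underline r}<u^2\epsilon^2\big\}$$
at a limit point with $\epsilon=u=0$. Let $N\ge1$ be the order of $\epsilon(\tau)$. After rescaling $\gamma$, the arc satisfies
$$f_{G(\tau)}-f_{G_*}=\tau^Nh+O(\tau^{N+1}),\qquad N<\ell\,\underline r .$$

By (14), $\sum_jR_j^{[N]}=Q_0Z_*h$. Consider this identity on the horizontal line $\operatorname{Im}z_1^*=\pi$. On this line, $(W_0+W_1t_1)(1+t_1)^{\bar r-1}$ has $\bar r$ zeros, counted with multiplicity. The sum $Q_0$ has at most $q-1$, by Descartes' bound applied to its real or imaginary part. By (A.2), the only possible pole of $\sum_jR_j^{[N]}$ on the line is at $z_1^*=\mathrm i\pi$. The pole there consequently has order at least $\bar r-q+1$.

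Lemma A.1 and (15) now provide a class $\mathcal C\subset\mathcal A_1$, a real $x$ and an integer $p\ge\bar r-q$ such that $|M_p|\asymp\tau^N$. They also show that all moments are $O(\tau^N)$. In particular $\ell<\infty$. The function $\psi$ is bounded and supported where $|y|\lesssim\tau^\ell$.

If $q=1$, the bound $|M_p|\lesssim\tau^{\ell(p+1)}$ gives $N\ge\ell\bar r\ge\ell\underline r$, a contradiction.

Let $q\ge2$ and $K=|\mathcal C|$. From (6) and $\bar r\ge k-2k_*+4$, we get
$$p-K\ge(q-2)(k_*-2)\ge0.$$
There are at most $K$ pieces. Choose a monic polynomial $\Pi$ of degree $s\le K-1<p$, with zeros of size $O(\tau^\ell)$, such that $\psi\Pi$ has one sign on all pieces where $\psi$ has no zero. On the other pieces $|\psi|\lesssim\tau^\ell$, because $\psi$ has a zero and a bounded derivative there. Hence
$$\int|\psi\Pi|\lesssim\tau^N+\tau^{\ell(s+2)},\qquad\Big|\int y^{p-s}\Pi\psi\Big|\lesssim\tau^{N+\ell}+\tau^{\ell(p+2)}.$$
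The lower coefficients of $\Pi$ are $O(\tau^\ell)$, so the last integral is $M_p+O(\tau^{N+\ell})$. It follows that
$$N\ge\ell(p+2)\ge\ell(\bar r-q+2)\ge\ell\underline r.$$
This contradiction proves (17).

**Step 2: Change of measure.** Take $C$ from Theorem 2.1 with $\epsilon=1/2$, and define $\delta_n$ by $c_0\delta_n^{\bar r}=2Cn^{-1/2}$. By (17), the event
$$\mathcal E_n=\big\{\mathcal D(\widehat G_n,G_*)^{\underline r}\ge Cn^{-1/2}\big\}$$
has probability at least $1/2$ under $G_{\delta_n}$ for large $n$.

The likelihood ratio of the sample under $G_{\delta_n}$ to that under $G_*$ has second moment at most
$$\exp\Big(n\sup_{\mathcal X}|f_{G_{\delta_n}}-f_{G_*}|^2/\nu\Big),$$
which is bounded by (9) and (13). By the Cauchy–Schwarz inequality, $\mathbb P_{G_*}(\mathcal E_n)$ is bounded away from zero. ∎

## B. Identifiability of GELU and Softplus Experts

The following lemma uses two classical ideas: locating complex singularities, as in Fefferman (1994), and differentiating a shortest relation, as in the Liouville–Ostrowski theory of integration. Tran et al. (2025) prove a related identifiability result for pairwise distinct ReLU experts.

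**Lemma B.1.** *Let $z_i=a_ix+b_i$ be finitely many non-constant affine functions on $\mathbb R$, with $z_i\ne\pm z_l$ for $i\ne l$. Let $c_i\in\mathcal K$.*

*(a) If $\sum_ic_i\,\mathrm{softplus}(z_i)\in\mathcal K$, then all $c_i=0$.*

*(b) The functions $e^{-cx^2}$, $c\ge0$, are linearly independent over $\mathcal K$. If $\sum_ic_i\Phi(z_i)$ lies in their $\mathcal K$-span $\mathcal M$, then all $c_i=0$.*

*Proof.* By the reflection identities for softplus and $\Phi$, we may assume that all $a_i>0$.

(a) Suppose some $c_i\ne0$, and among such indices choose one with the largest $a_i$. All terms continue meromorphically to the strip $|\operatorname{Im}x|<\pi/a_i$. All terms except the $i$-th extend meromorphically near $(\mathrm i\pi-b_i)/a_i$. So $\mathrm{softplus}(z_i)$ does too. This is impossible, because its derivative has a non-zero residue at that point.

(b) Every non-zero element of $\mathcal K$ is asymptotic to some $cx^pe^{\lambda x}$ as $x\to\infty$. This proves the first claim.

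For the second, take a non-trivial relation $\sum_ic_i\Phi(z_i)\in\mathcal M$ with the fewest terms, and normalize $c_1=1$. The space $\mathcal M$ is closed under differentiation and contains each $\varphi(z_i)$. Thus $\sum_ic_i'\Phi(z_i)\in\mathcal M$ is a shorter relation, so all $c_i$ are constant.

Differentiate the relation and compare the coefficients of $e^{-a_1^2x^2/2}$. This gives $R\in\mathcal K$ with
$$R'-a_1^2xR=\sum_{i:\,a_i=a_1}c_ia_1\varphi(b_i)e^{-a_1b_ix}.$$
By dividing by the leading exponential of a denominator, we embed $\mathcal K$ in the differential field of formal series $\sum_\lambda R_\lambda(x)e^{\lambda x}$. Here the $R_\lambda$ are rational, and only finitely many exponents exceed any given bound.

The $b_i$ in the last sum are distinct. For $\lambda=-a_1b_1$, it follows that $R_\lambda'+(\lambda-a_1^2x)R_\lambda$ is a non-zero constant. The function $R_\lambda$ has no pole, since differentiation raises the order of a pole. It is therefore a polynomial. The expression is then either zero or of positive degree, a contradiction. ∎

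**Proposition B.2.** *Let $\sigma$ be GELU or softplus, and let $G$ have any finite number of atoms. Suppose $f_G=f_{G_*}$ holds $\mu$-almost everywhere. Then every $\eta_i$ is a true expert parameter, and there is a positive exponential sum $Q_0$ such that*
$$\sum_{i:\,\eta_i=\eta_j^*}g_i=Q_0g_j^*\quad\text{for all }j.$$

*Proof.* By analyticity, the identity
$$Z_*\sum_ig_i\sigma(z_i)=Z\sum_jg_j^*\sigma(z_j^*)$$
holds on $\mathbb R^d$. Restrict it to a line chosen as in Appendix A.3. Use $\sigma(-z)=\sigma(z)-z$ to group the non-constant experts up to sign. By Lemma B.1, the coefficient of each group vanishes.

A group containing no true expert would have the positive coefficient $Z_*\sum g_i$, so there is no such group. For the remaining groups we obtain
$$Z_*Z_j=Zg_j^*,\qquad Z_j=\sum_{i:\,\eta_i=\pm\eta_j^*}g_i.$$
By the choice of the line, these identities hold on $\mathbb R^d$. Summing over $j$ gives $\sum_jZ_j=Z$, so $G$ has no constant expert.

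The original identity now reduces to
$$\sum_j\ \sum_{i:\,\eta_i=-\eta_j^*}g_i\,z_j^*=0.$$
If this sum had any term, collecting the terms with one gate slope would give a vanishing positive combination of some of the $z_j^*$. This contradicts (A.3). Hence no expert is reversed, and $Q_0=Z/Z_*=Z_j/g_j^*$ has the stated properties. ∎
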